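# Incremental Basis Construction for Control: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning methods grow a representation in rounds: a primary learner poses a prediction problem, and a secondary learner's solution becomes a new basis function. For a fixed policy one round is enough, because the value function of the Bellman error (V-BEBF) removes all remaining error. We determine how many rounds are needed to find a near-optimal *policy*. Let $H$ be the effective horizon, and suppose that the data cover one near-optimal policy with mean-square density ratio $C$. Up to logarithmic factors, accuracy $\epsilon$ takes
$$\min\{\sqrt{CH}/\epsilon,\ H\}$$
rounds. The upper bound uses only convex risks on single transitions. The lower bound holds for every black-box procedure, even one that minimizes arbitrary nonconvex losses on whole trajectories and receives any number of V-BEBFs for free.

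## 1. Introduction

In a large Markov decision process (MDP), a learner must work with functions of the state rather than with the states themselves, and these functions must be learned too. A common approach is to learn them one after another. Bellman error basis functions (BEBFs; Parr et al., 2007), fitted value iteration (Munos and Szepesvári, 2008) and Krylov–Bellman boosting (Xia and Wainwright, 2022) all solve a sequence of regression problems, each defined by the earlier solutions. The worst-case guarantees for these methods deteriorate as the discount factor approaches one.

Sun et al. (2011) observed that a stronger secondary learner can replace the whole sequence. If it treats the primary learner's temporal-difference (TD) error as a reward, then its value function, the V-BEBF, is exactly the missing part of the value function. This argument concerns a fixed policy. They note that more V-BEBFs must be added when the policy changes, but do not say how many.

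Work on control has mostly measured other resources. Offline learning is statistically possible when the data cover just one good policy (Rashidinejad et al., 2021), and Zhan et al. (2022) achieve this with function approximation by solving a minimax problem. Reductions to supervised learning have been studied for exploration, with both negative results (Golowich et al., 2024) and positive ones (Hu et al., 2026). These works do not determine how many successive prediction problems control requires on given data.

We determine this number, up to logarithmic factors, jointly in the horizon, the coverage and the accuracy. It can be as small as $\sqrt H$, and it grows polynomially in $C$ and $1/\epsilon$ until it reaches $H$. Neither ideal basis functions nor losses on entire trajectories reduce it.

Section 2 fixes notation, and Section 3 states the model and the theorem. Section 4 gives the algorithms, and Section 5 gives the MDP behind the lower bound. Proofs are in the appendix.

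## 2. Background

Consider an MDP with a standard Borel state space, finitely many actions, rewards $r(s,a)\in[0,1]$, initial distribution $\mu_0$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$ and assume $H\ge2$. A policy $\pi$ has value function $V^\pi$ and normalized return $J(\pi)=\mathbb E_{\mu_0}V^\pi/H$. The optimal ones are $V^*$ and $J^*$, and $\pi$ is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$.

The *occupancy* of a policy is the mixture of the laws of $(s_t,a_t)$ with weights $(1-\gamma)\gamma^t$. Data come from a Markov behavior policy $\pi_b$. Unless stated otherwise, $\mathbb E$ averages over a transition $(s,a,r,s')$ drawn from its occupancy, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $\mu$ for the law of $s$, and $\langle f,g\rangle=\mathbb E_\mu[fg]$. Define
$$\nabla V=V(s)-\gamma V(s'),\qquad BV(s,a)=\mathbb E[r-\nabla V\mid s,a].$$
Thus $r-\nabla V$ is the TD error and $BV$ is the Bellman error.

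If the occupancy of $\pi$ has density $w^\pi(s,a)$ with respect to the data, telescoping gives
$$\mathbb E[w^\pi\nabla V]=\mathbb E\nabla V=\mathbb E_{\mu_0}V/H \tag{1}$$
for every bounded $V$. In particular, $\mu=\mu_0/H+\gamma\,\mathrm{law}(s')$. The Lagrangian
$$\mathcal L(V,w)=\mathbb E\nabla V+\mathbb E[w(r-\nabla V)] \tag{2}$$
therefore satisfies $\mathcal L(V,w^\pi)=J(\pi)$ for every bounded $V$.

An instance is *$(C,\epsilon)$-covered* if some $\epsilon/4$-optimal policy $\pi^\circ$ has a density $w^\circ$ with $\|w^\circ\|^2\le C$. This is a weak form of single-policy concentrability. Throughout, $C\ge1$, $0<\epsilon\le1/2$ and $Q=CH/\epsilon$.

## 3. The number of rounds needed for control

A *black-box procedure* sees a state only through its current vector of basis functions $F(s)$. Initially $F(s)=\pi_b(\cdot\mid s)$. Each call to the secondary learner appends a measurable function $f$ to $F$. For a precision $\eta\in(0,1/2]$, there are two kinds of call.

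**Loss call.** The procedure chooses any finite output dimension for $f$, and any measurable loss with values in $[0,1]$ on the sequence $(f(s_t),F(s_t),a_t,r_t)_{t\ge0}$ along a behavior trajectory. It receives some $f$ whose expected loss is within $\eta$ of the infimum over all measurable functions. The call is *one-step* if the expected loss has the form $\mathbb E\,\ell(f(s),f(s'),F(s),F(s'),a,r)$.

**TD call.** The procedure chooses a policy $\pi(a\mid F(s))$ and a reward $\rho(F(s),a,r,F(s'))\in[-1,1]$. It receives some bounded $f$ whose mean square Bellman error under $\mu$, for that policy and reward, is at most $\eta$. Taking $\rho$ to be a rescaled TD error requests a V-BEBF.

The output is a policy, possibly randomized and with memory, that sees states only through the final $F$. A procedure must succeed for all admissible answers. Functions of $(s,a)$ are treated as vectors indexed by $a$, and pointwise bounds on $f$ are enforced by clipping inside the loss.

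**Theorem 1.**

*(a) On every $(C,\epsilon)$-covered instance, $O(\sqrt{CH}/\epsilon)$ one-step least-squares calls of precision $Q^{-O(1)}$ suffice to find an $\epsilon$-optimal policy.*

*(b) For every integer $1\le K\le\log_2(4/\epsilon)$, so do $O(K^2H\epsilon^{-1/K}\ln^2Q)$ one-step calls of precision $Q^{-O(K)}$. In particular, $O(H\ln^4Q)$ calls of precision $\exp(-O(\ln^2Q))$ suffice.*

*(c) There is an absolute constant $c>0$ such that the following holds. Let $C\ge22$ and $\epsilon\le c$, and suppose that*
$$N_0=\frac{c\,\min\{\sqrt{CH}/\epsilon,\ H\}}{\ln^9(H/\eta)}\ \ge1 .$$
*Then there is a $(C,\epsilon)$-covered instance with two actions, and an admissible way of answering calls, such that no procedure making at most $N_0$ loss calls and any number of TD calls outputs an $\epsilon$-optimal policy. This holds even if the procedure knows the instance.*

At precision $\eta=\exp(-\Theta(\ln^2Q))$, the upper and lower bounds agree up to powers of $\ln Q$. When $\sqrt{CH}/\epsilon\le H$, they already agree at polynomial precision.

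### 3.1. Comparison with BEBFs and V-BEBF

Fitted value iteration uses about $H\ln(1/\epsilon)$ regressions, and its standard guarantees assume that all policies are covered. Part (b) has the same count, up to logarithms, when only one good policy is covered. Part (a) uses fewer calls whenever $C/\epsilon^2\ll H$.

Goyal and Grand-Clément (2019) accelerate value iteration for reversible chains. They also show that methods confined to the span of Bellman updates cannot accelerate it in general. Part (a) needs no reversibility. It avoids their obstruction because the unknown function appears at both ends of a transition. Part (c) makes no span assumption.

One V-BEBF evaluates the behavior policy. By part (c), no number of V-BEBFs suffices for control under single-policy coverage. The reason is that a value function only uncovers variables that *influence* known quantities. A safe policy must also account for the variables that its own actions *disturb*.

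### 3.2. Scope of the model

The theorem counts rounds, and leaves the samples and computation used within a round to the secondary learner. The lower bound uses a state with countably many real coordinates. It does not apply to procedures that inspect raw states, or to a secondary learner that solves the minimax problem for Eq.2 outright. A TD call is accurate in Bellman error on the data, so it need not reveal the true value of a policy that leaves the data.

## 4. Incremental basis construction for control

Both upper bounds use dual extrapolation (Nesterov, 2007) with an area-convex regularizer (Sherman, 2017). Saddle-point methods for Eq.2 are well established (Bas-Serrano and Neu, 2019; Jin and Sidford, 2020). Our contributions are the policy extraction bound behind Section 4.1 and the refinement scheme of Section 4.2.

Let $\mathcal Z$ be a set of pairs $z=(V,w)$ defined by pointwise bounds. Let $\mathcal L$ be any sum of a linear function of $V$, a linear function of $w$, and $-\mathbb E[w\nabla V]$. Put
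$$g_{z'}(z)=\mathcal L(V,w')-\mathcal L(V',w).$$

**Algorithm 1** Saddle

> **Input:** $\mathcal L$, $\mathcal Z$, regularizer $R$, number of iterations $N$
> **Output:** the average $(\bar V,\bar w)$ of $z_1,\dots,z_N$
>
> 1. Set $\Phi_0=R$.
> 2. For $k=1,\dots,N$:
>    - learn a minimizer $\hat z_k$ of $\Phi_{k-1}$ over $\mathcal Z$;
>    - learn a minimizer $z_k$ of $\Phi_{k-1}+g_{\hat z_k}$ over $\mathcal Z$;
>    - set $\Phi_k=\Phi_{k-1}+g_{z_k}$.

Write $\Delta_R(z,z')=R(z)+R(z')-2R(\frac{z+z'}2)$. The next lemma is a form of Sherman's guarantee.

**Lemma 1.** *Suppose that all triples $z_i=(V_i,w_i)\in\mathcal Z$ satisfy*
$$\big|\mathbb E[(w_2-w_1)\nabla(V_3-V_2)-(w_3-w_2)\nabla(V_2-V_1)]\big|\le\Delta_R(z_1,z_2)+\Delta_R(z_2,z_3). \tag{3}$$
*If each minimization has additive error at most $\xi$, then for all $(V,w)\in\mathcal Z$,*
$$\mathcal L(\bar V,w)-\mathcal L(V,\bar w)\le\frac{R(V,w)-\inf R}{N}+3\xi .$$

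### 4.1. The quadratic construction

For part (a), run Algorithm 1 on Eq.2 with $0\le V\le H$, $0\le w\le W$ and
$$R=\tau\|w\|^2+\|\nabla V\|^2/\tau,$$
where
$$N=\lceil32\sqrt{CH}/\epsilon\rceil,\qquad W=32Q,\qquad \alpha=\epsilon/16,\qquad \tau=8H/(\alpha N).$$
Output the policy $\hat\pi(a\mid s)\propto\pi_b(a\mid s)(\bar w(s,a)+\alpha)$.

Each call splits into two least-squares problems. The function $w$ is a regression on accumulated TD errors. The function $V$ is a residual-gradient fit (Baird, 1995), with a reward built from the earlier functions $w$.

The quantity $\|\nabla V\|^2$ is a discounted Dirichlet energy, whose role in TD learning was identified by Ollivier (2018) and Liu and Olshevsky (2020). The square root arises because $V^*$ has energy at most $2H$ although its values can be as large as $H$. This is a relative of the total-variance bound of Azar et al. (2012).

### 4.2. The entropic construction

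For part (b) we maintain a function $U\in[0,H]$, a width $D$ and a policy $\pi$. With $U^-=(U-D)_+$, we keep two errors small:
$$\omega(U)=\mathbb E(BU)_+,\qquad \delta=\mathbb E_\mu(U^--V^\pi)_+ .$$
The first says that $U$ nearly bounds the value of every covered policy from above. The second says that $\pi$ nearly earns $U-D$.

Start from $U\equiv H$, $D=H$ and $\pi=\pi_b$, and apply Algorithm 2 $K$ times. Its parameters are
$$\theta=(\epsilon/4)^{1/K},\qquad W=Q^{10},\qquad I=\lceil\log_2(HW)\rceil,\qquad \xi=Q^{-c'K},$$
where $c'$ is a sufficiently large absolute constant. Every regression is carried out to $L^1$ error $\xi$, and every minimization in Algorithm 1 to additive error $\xi$.

**Algorithm 2** Refine

> **Input:** $U,D,\pi$
> **Output:** $U',\ \theta D,\ \pi'$
>
> Estimate $(BU)_+$ by a function $\lambda(s,a)\in[0,H]$. Put $\varrho=\theta D/(16H)$, and let $A_0$ be the whole state space. For $j=0,\dots,I-1$, with $m=2^j\mathbf 1_{A_j}$:
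>
> 1. Run Algorithm 1 for $\lceil48D\ln W/\varrho\rceil$ iterations on $U^-\le V\le U$, $0\le w\le W$, with
> $$\mathcal L_j=\langle m,V\rangle/H+\mathbb E[w(r-\lambda-\nabla V)],$$
> $$R=8D\,\mathbb E\big[w\,(\nabla(V-U)/D)^2+5w\ln w\big].$$
> Put $Z_j=\bar V+H\varrho$.
> 2. Let $\mathrm{out}(s)=\sum_a\pi_b(a\mid s)\bar w(s,a)$. Define the inflow by $\langle\mathrm{in},f\rangle=\langle m,f\rangle/H+\gamma\mathbb E[\bar wf(s')]$, and learn an estimate $\widehat{\mathrm{in}}\ge0$. Put $q=\min\{1,\mathrm{out}/\widehat{\mathrm{in}}\}$, with $q=0$ where $\mathrm{out}=0$.
> 3. Let $\pi_j$ be the policy that, at each step, draws an action in proportion to $\pi_b\bar w$ with probability $q(s)$, and otherwise hands control to $\pi$ for good. Let $\bar P$ denote the average over that action and the next state.
> 4. Starting from $U^-$, compute $\hat X_j$ by $M=\lceil H\ln(1/\xi)\rceil$ fitted iterations of
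> $$X\mapsto q\min\{U,\ Z_j,\ \bar P(r-\lambda+\gamma X)\}+(1-q)U^- . \tag{4}$$
> 5. Put $A_{j+1}=A_j\cap\{Z_j-\hat X_j>\theta D\}$.
>
> Set $U'=\min\{U,Z_0,\dots,Z_{I-1}\}$ outside $A_I$, and $U'=0$ on $A_I$. The policy $\pi'$ runs $\pi_j$ when started in $A_j\setminus A_{j+1}$, and runs $\pi$ when started in $A_I$.

Each pass of the loop halves the bound on the mass of the unresolved states. The few states left at the end are given up, which costs a covered policy almost nothing.

## 5. A worst-case MDP

The MDP is a corridor of $n$ blocks. In each block, staying alive pours fluid into the first of $m$ reservoirs. The fluid can be passed along the line and drained, provided that the drain is open, and surviving one block opens the drain of the next. Too much fluid is fatal, but this almost never happens in the data.

The variables thus form a chain of length about $nm$, and we show that a loss call need only expose a logarithmic number of its links. Tridiagonal chains are classical in oracle lower bounds (Nemirovski and Yudin, 1983). To handle arbitrary losses, we surround ours with decoys.

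**Parameters.** The notation here is independent of Section 4. Let
$$\Lambda=2\lceil\ln(H/\eta)\rceil+20,\qquad p=\max\{1024\epsilon^2/C,\ 200\Lambda^8/H\},$$
$$n=\Big\lfloor\frac1{100p(1+\ln(1/p))}\Big\rfloor,\qquad T=\Big\lfloor\frac{H-1}n\Big\rfloor,\qquad m=\Big\lfloor\frac{\sqrt T}{36\Lambda^3}\Big\rfloor .$$
For small enough $c$, the hypotheses of Theorem 1(c) give $p\le10^{-4}$, $n\ge2$ and $m\ge2\Lambda$. Also let
$$\delta=\frac1{3\Lambda},\qquad \sigma=\frac{\delta}{\sqrt{2\Lambda m}},\qquad \Gamma=\sqrt{2\Lambda mT},\qquad \psi(y)=(-y-\delta)_+ .$$
The mean $\bar\psi$ of $\psi$ under $\mathcal N(0,1)$ is at least $1/3$. Put $\lambda=\ln(1/p)/(T\bar\psi)$, so that $\lambda\le3\Lambda/T$ and $T\lambda^2\le1$.

**Components.** Each block lasts $T$ steps, and the actions are $a=\pm1$. A *component* consists of keys $\kappa_0,\dots,\kappa_m$, reservoirs $x_1,\dots,x_m$, an alive bit $\alpha$ and an open bit $o$. The keys are fresh independent standard normals at every step.

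A block starts with $x=0$ and $\alpha=1$. It has $o=1$ throughout if it is the first block, or if the previous block ended with $\alpha=1$. Otherwise $o$ switches from 0 to 1 at an independent step $\tau\in\{0,\dots,T\}$ with $\Pr(\tau\le k)=p^{1-k/T}$. This is implemented by a time-dependent switching probability.

A step uses a vector $y=(y_0,\dots,y_{2m})$ whose even coordinates are $y_{2i}=a\kappa_i$. Its odd coordinates are drawn from their conditional law under $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is tridiagonal with unit diagonal, and its entries $c_i=\Sigma_{i,i+1}$ are
$$c_0=\sigma/4,\qquad c_i=(-1)^i/4\quad(1\le i\le2m-2),\qquad c_{2m-1}=-o/4 .$$
Each $x_i$ then increases by $y_{2i-1}$, and $\alpha$ is set to 0 with probability $1-e^{-\lambda\psi(y_0)}$.

**Signal and decoys.** One component is the *signal*. It has one extra rule, *overflow*: $\alpha$ is set to 0 whenever $S=\sum_ix_i$ exceeds $\Gamma$.

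For each block $b$ and each multiple $q$ of $\Lambda$ in $[0,m]$, there are infinitely many *decoys of type $(b,q)$*. These are components without overflow in which, during block $b$, the entries $c_i$ with $q<i<q+\Lambda$ are multiplied by $\cosh1$. Their matrices remain positive definite because $(\cosh1)/4<1/2$. A corridor state consists of the time, the signal and all the decoys. The components use independent randomness and share the action.

**Start and end.** With probability $\zeta=8\epsilon$, the initial state is a gate from which both actions enter the corridor. Otherwise it is a gate from which one action enters the corridor and the other leads to WIN. The corridor leads to WIN if the signal ends block $n$ alive, and to LOSE otherwise. Both are absorbing. The reward is 1 in WIN and 0 elsewhere. The behavior policy is uniform.

**Lemma 2.** *A policy that does not read the signal during block 1 wins from the corridor with probability at most $1/4$.*

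**Lemma 3.** *Some policy wins from the corridor with probability at least $0.99$, and the instance is $(C,\epsilon)$-covered.*

**Lemma 4.** *Up to $(n-1)m/\Lambda$ loss calls, interleaved with any number of TD calls, can be answered admissibly by functions that do not read the signal during block 1.*

## 6. Conclusion

Under single-policy coverage, building a basis for control takes $\min\{\sqrt{CH}/\epsilon,H\}$ rounds, up to logarithmic factors. Convex risks on single transitions attain this number. Trajectory losses and V-BEBFs, either of which evaluates the behavior policy in one round, cannot improve on it. We leave open whether the count $H\,\mathrm{polylog}\,Q$ can be attained at polynomial precision, where Theorem 1(b) loses an arbitrarily small power of $1/\epsilon$.

## References

M. G. Azar, R. Munos, and B. Kappen. On the sample complexity of reinforcement learning with a generative model. In *ICML'12*, 2012.

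L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML'95*, 1995.

J. Bas-Serrano and G. Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. arXiv:1909.10904, 2019.

N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

H. Hu, J. Qian, and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.

Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. In *ICML'20*, 2020.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. arXiv:2010.14657, 2020.

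R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9, 2008.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming*, 109, 2007.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

R. Parr, C. Painter-Wakefield, L. Li, and M. Littman. Analyzing feature generation for value-function approximation. In *ICML'07*, 2007.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *NeurIPS'21*, 2021.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC'17*, 2017.

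Y. Sun, F. Gomez, M. Ring, and J. Schmidhuber. Incremental basis construction from temporal difference error. In *ICML'11*, 2011.

E. Xia and M. J. Wainwright. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT'22*, 2022.

## Appendix

### Proof of Lemma 1

Suppose that $\Psi-R$ is affine and $\Psi(z')\le\inf\Psi+\xi$. Bounding $\Psi$ at the midpoint of $z$ and $z'$ by $\inf\Psi$ gives
$$\Psi(z)\ge\inf\Psi+\Delta_R(z,z')-\xi .$$
Apply this to $\Phi_{k-1}+g_{\hat z_k}$ with $z'=z_k$, and then to $\Phi_{k-1}$ with $z'=\hat z_k$. Since $g_{\hat z_k}(z)=-g_z(\hat z_k)$, we obtain
$$\Phi_k(z)\ge\inf\Phi_{k-1}+\Delta_R(\hat z_k,z_k)+\Delta_R(z_k,z)-3\xi+\big[g_{\hat z_k}(z_k)+g_{z_k}(z)+g_z(\hat z_k)\big].$$
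The linear terms cancel in the bracket. What remains is, up to sign, the expectation in Eq.3 for the triple $(\hat z_k,z_k,z)$. Hence $\inf\Phi_k\ge\inf\Phi_{k-1}-3\xi$, and so
$$R(z)+\sum_kg_{z_k}(z)\ge\inf R-3N\xi .$$
Divide by $N$, and use that $g_{z'}(z)$ is affine in $z'$. ∎

### Proof of Theorem 1(a)

Here $\Delta_R(z,z')=\frac12(\tau\|w-w'\|^2+\|\nabla(V-V')\|^2/\tau)$, so Eq.3 follows from the arithmetic–geometric mean inequality. All losses are bounded by $Q^{O(1)}$, so precision $Q^{-O(1)}$ gives $3\xi\le\epsilon/128$.

Apply Lemma 1 with $w=\min\{w^\circ,W\}$. Since $|r-\nabla\bar V|\le H$ and $(w^\circ-W)_+\le(w^\circ)^2/(4W)$, we have $\mathcal L(\bar V,w)\ge J(\pi^\circ)-\epsilon/128$. Also $\tau C/N\le\epsilon/8$. Put $\tilde w=\bar w+\alpha$. For $0\le U\le H$, Eq.1 gives $\mathcal L(U,\tilde w)\ge\mathcal L(U,\bar w)-\alpha$. Therefore
$$\mathcal L(U,\tilde w)\ge J^*-\frac{29}{64}\epsilon-\frac{\alpha}{8H}\|\nabla U\|^2 . \tag{5}$$

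*The energy of $V^*$.* Since $\gamma^2\le\gamma$, every function $f$ satisfies
$$(\nabla f)^2+\nabla(f^2)\le2f(s)\nabla f . \tag{6}$$
The Bellman optimality equation gives $\mathbb E[\nabla V^*\mid s,a]\ge r\ge0$, and Eq.1 gives $\mathbb E\nabla((V^*)^2)\ge0$. Hence
$$\|\nabla V^*\|^2\le2H\,\mathbb E\nabla V^*\le2H .$$

*The choice of $U$.* Let $G=V^*-V^{\hat\pi}$, $h(g)=g/2+g^2/(4H)$ and $U=V^*-h(G)$. Then $V^{\hat\pi}\le U\le V^*$. On $[0,H]$ the function $h$ is 1-Lipschitz and satisfies $|h(\gamma g)-\gamma h(g)|\le1/4$. It follows that $|\nabla h(G)|\le|\nabla G|+1/4$, and so
$$\|\nabla U\|^2\le2\|\nabla G\|^2+6H . \tag{7}$$

By the definition of $\hat\pi$, we have $\mathbb E[\tilde w(r-\nabla V^{\hat\pi})\mid s]=0$. Consequently
$$\mathbb E[\tilde w\nabla G\mid s]=\mathbb E[\tilde w(\nabla V^*-r)\mid s]\ge0 .$$
Write $U=V^{\hat\pi}+G/2-G^2/(4H)$ and apply Eq.6 to $G$. This gives
$$\mathbb E[\tilde w(r-\nabla U)]\le-\frac12\mathbb E\Big[\tilde w\Big(1-\frac{G(s)}H\Big)\nabla G\Big]-\frac{\mathbb E[\tilde w(\nabla G)^2]}{4H}\le-\frac{\alpha}{4H}\|\nabla G\|^2 .$$
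Moreover, $\mathbb E\nabla U\le J^*-\frac12(J^*-J(\hat\pi))$ by Eq.1. Substitute these two bounds and Eq.7 into Eq.5. The terms in $\|\nabla G\|^2$ cancel, leaving
$$\tfrac12(J^*-J(\hat\pi))\le\tfrac{29}{64}\epsilon+\tfrac34\alpha=\tfrac12\epsilon .\qquad∎$$

### Proof of Theorem 1(b)

*The regularizer.* Consider two points $(w_0\pm d,\ u_0\pm e)$ of $[0,\infty)\times[-1,1]$. The midpoint gap of $wu^2$ is $2w_0e^2+4du_0e$, and that of $w\ln w$ is at least $d^2/w_0$. So the gap of $wu^2+5w\ln w$ is at least $w_0e^2+d^2/w_0$.

Now take two such pairs that share a point, with parameters $(w_0,d,e)$ and $(w_0',d',e')$. If $|d|\ge w_0/2$, then $|de'|\le2d^2/w_0$. Otherwise $w_0\le4w_0'$, and $|de'|\le d^2/w_0+w_0'e'^2$. The same argument applies to $|d'e|$. Hence $4(|de'|+|d'e|)$ is at most 8 times the sum of the two gaps. With $u=\nabla(V-U)/D\in[-1,1]$, this proves Eq.3.

We also have $R(V,w)-\inf R\le48D\ln W\,(\mathbb Ew+1)$ and $3\xi\le\varrho$. Lemma 1 therefore gives
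$$\mathcal L_j(\bar V,w)-\mathcal L_j(V,\bar w)\le\varrho\,(\mathbb Ew+2). \tag{8}$$

*Step 1.* Write $\omega_\lambda(V)=\mathbb E(BV-\lambda)_+$. Then $\omega_\lambda(U)\le\xi$, and
$$\omega_\lambda(\min\{V,V'\})\le\omega_\lambda(V)+\omega_\lambda(V').$$
Assume inductively that $\mu(A_j)\le2^{-j}$, so that $\langle m,1\rangle\le1$. Since $BZ_j=B\bar V-\varrho$, choosing $w=W\mathbf 1\{BZ_j>\lambda\}$ in Eq.8 gives
$$\langle m,Z_j\rangle/H+W\omega_\lambda(Z_j)\le\mathcal L_j(V,\bar w)+3\varrho\qquad\text{for }U^-\le V\le U. \tag{9}$$
As $\mathcal L_j(U,\bar w)\le1+W\xi$, it follows that $\omega_\lambda(Z_j)\le2/W$.

*Step 2.* By Eq.1, the function $\mathrm{in}-m/H$ exists and takes values in $[0,W]$, so $\mathrm{in}\le2W$. It minimizes $\mathbb E[f(s)^2-2\gamma\bar wf(s')]$, and the excess risk of $f$ is its squared $L^2(\mu)$ error. One call therefore estimates the inflow. Since $q\,\widehat{\mathrm{in}}\le\mathrm{out}$, every function $\varphi$ of the transition with $0\le\varphi\le4H^2$ satisfies
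$$\langle\mathrm{in},q\bar P\varphi\rangle\le\mathbb E[\bar w\varphi]+4H^2\xi . \tag{10}$$

*Step 4.* The map in Eq.4 is a $\gamma$-contraction in the supremum norm on functions with values in $[-H^2,H]$. Its fixed point $X$ satisfies $X\le\min\{U,Z_j\}$. A fitted iteration regresses $r-\lambda+\gamma\hat X(s')$ on $(s,a)$, within the same range.

Let $e_t$ be the absolute difference between the fitted and exact $t$-th iterates. By Eq.10 and the definition of the inflow,
$$\langle\mathrm{in},e_{t+1}\rangle\le\langle\mathrm{in},e_t\rangle+(W+4H^2)\xi .$$
Since $m\le H\cdot\mathrm{in}$,
$$\langle m,|\hat X_j-X|\rangle\le2H^2\gamma^M+HM(W+4H^2)\xi\le Q^{O(1)}\sqrt\xi , \tag{11}$$
where the exponent $O(1)$ does not depend on $c'$.

*Step 5.* Put $Y_0=\bar P(r-\lambda+\gamma X)$ and $Y=\min\{U,Z_j,Y_0\}$. From $X\le\min\{U,Z_j\}$ we get
$$\mathbb E[\bar w(r-\lambda)]+\langle\mathrm{in}-m/H,X\rangle=\langle\mathrm{out},Y_0\rangle\le\langle\mathrm{out},Y\rangle+W(\omega_\lambda(Z_j)+\xi).$$
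Let $V=U^-$ where $\widehat{\mathrm{in}}>\mathrm{out}$, and $V=U$ elsewhere. In both cases, $X=qY+(1-q)U^-$ implies
$$\widehat{\mathrm{in}}\,X-\mathrm{out}\,Y\ge(\widehat{\mathrm{in}}-\mathrm{out})V .$$
Also $\mathcal L_j(V,\bar w)=\mathbb E[\bar w(r-\lambda)]+\langle\mathrm{in}-\mathrm{out},V\rangle$. Together these give
$$\mathcal L_j(V,\bar w)\le\langle m,X\rangle/H+W\omega_\lambda(Z_j)+(W+2H^2)\xi .$$
Comparing with Eq.9 yields $\langle m,Z_j-X\rangle\le4H\varrho=\theta D/4$. Since $Z_j\ge X$, Eq.11 gives $\langle m,(Z_j-\hat X_j)_+\rangle\le\theta D/2$. Markov's inequality now shows that $\mu(A_{j+1})\le2^{-j-1}$, which completes the induction.

*The new errors.* Setting the function to zero on $A_I$ increases $\omega_\lambda$ by at most $H\mu(A_I)\le1/W$. Hence
$$\omega(U')\le\mathbb E\lambda+\omega_\lambda(U')\le\omega(U)+(2I+2)/W .$$
Next, $V^{\pi_j}=q\bar P(r+\gamma V^{\pi_j})+(1-q)V^\pi$. So $\varphi=(X-V^{\pi_j})_+$ satisfies
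$$\varphi\le\gamma q\bar P\varphi+(U^--V^\pi)_+ .$$
Pairing this with the inflow and using Eq.10 gives $\langle m,\varphi\rangle/H\le4H^2\xi+2W\delta$. On $A_j\setminus A_{j+1}$ we have $U'-\theta D\le\hat X_j$. Summing over $j$ and using Eq.11, the new shortfall satisfies $\delta'\le Q^{O(1)}(\delta+\sqrt\xi)$.

*Conclusion.* Initially $\omega=\delta=0$. If $c'$ is large enough, then after $K$ applications
$$D=\frac{\epsilon H}4,\qquad \omega(U)\le\frac{K(2I+2)}W\le\frac{\epsilon^2}{16CH},\qquad \delta\le\frac\epsilon4 .$$
By Eq.2, Cauchy–Schwarz and $BU\le H$,
$$J(\pi^\circ)\le\mathbb E\nabla U+\sqrt{CH\omega(U)}\le\mathbb E\nabla U+\epsilon/4 .$$
Since $\mu_0/H\le\mu$, we also have $J(\pi)\ge\mathbb E\nabla U-D/H-\delta$. Thus $J(\pi)\ge J(\pi^\circ)-3\epsilon/4\ge J^*-\epsilon$.

Each of the $KI$ passes uses $O(H\theta^{-1}\ln W+M)$ calls, which gives the stated total. All losses are bounded by $Q^{O(1)}$, so precision $\xi^2Q^{-O(1)}$ suffices. ∎

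### Proofs for Section 5

We use three facts. First, if a policy does not read a component, then by symmetry of the keys that component's process $(y,\alpha,o)$ has its behavior law. It is independent of the actions and of the other components.

Second, under the behavior law, the joint distribution of $y_0$ and the odd coordinates does not depend on $o$, and the odd coordinates are independent standard normals. In particular, overflow has probability at most $e^{-\Gamma^2/(2mT)}=e^{-\Lambda}$ at each step.

Third, for standard normal $g$ and an $L$-Lipschitz function $h$, Gaussian concentration gives $\mathbb Ee^{h(g)}\le\exp(\mathbb Eh(g)+L^2/2)$.

**Proof of Lemma 2.** Take any policy and a block whose predecessor ended with $\alpha=0$, and condition on $\tau=k$. While $o=0$, the conditional means of the odd coordinates telescope. The increment of $S$ is then $\sigma y_0/4$ plus an independent centered normal of variance at most $m$.

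Put $\beta=2\lambda/\sigma$. Whichever action is chosen,
$$-\lambda\psi(y_0)-\beta\sigma y_0/4\le\lambda\delta-\lambda|\kappa_0|/2 ,$$
and $\mathbb E|\kappa_0|/2\ge\bar\psi$. Iterating over the first $k$ steps gives
$$\mathbb E[\alpha_ke^{-\beta S_k}]\le\exp\big(k(-\lambda\bar\psi+\lambda\delta+\lambda^2/8+\beta^2m/2)\big).$$
Our parameters satisfy $T\lambda\delta\le1$, $T\lambda^2\le1$ and $\beta\Gamma\le36\Lambda^3m/\sqrt T\le1$. The last inequality also gives $T\beta^2m/2\le1/4$. Since $\alpha_k=1$ implies $S_k\le\Gamma$,
$$\Pr(\alpha_k=1\mid\tau=k)\le e^3p^{k/T}. \tag{12}$$
The block therefore ends alive with probability at most
$$e^3\,\mathbb E\,p^{\tau/T}=e^3p\big(1+T(1-p^{1/T})\big)\le e^3p(1+\ln(1/p)).$$

If the signal is unread in block 1, then by the first two facts it survives that block with the same probability as a closed block under uniform actions. By Eq.12 this is at most $e^3p$. Winning requires some block to be the first that ends alive. A union bound gives probability at most $ne^3p(1+\ln(1/p))\le1/4$. ∎

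**Proof of Lemma 3.** Let $v=(1,\sigma,\dots,\sigma)$. The policy $\pi^\circ$ takes the shortcut to WIN when it is offered. It plays $a=\mathrm{sign}(v^\top\kappa)$, with the signal's keys, whenever the signal has $o=1$. Otherwise it acts uniformly.

When $o=1$, the conditional mean of the odd coordinates is a linear function of the even ones that vanishes on $v$. Write the even coordinates under the behavior policy as $gv/|v|+y_\perp$. Under $\pi^\circ$ they are distributed as $|g|v/|v|+y_\perp$. In this coupling the odd coordinates are unchanged, and $y_0$ can only increase.

*Return.* Overflow still has probability at most $e^{-\Lambda}$ per step. While $o=1$, we have $y_0\ge-|\sigma\sum_{i\ge1}\kappa_i|$, so $\psi(y_0)>0$ has probability at most $2e^{-\Lambda}$. Hence $\pi^\circ$ wins from the corridor with probability at least $1-3He^{-\Lambda}\ge0.99$. Its suboptimality is at most $0.01\zeta\le\epsilon/4$.

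*Coverage.* Condition on entering the corridor and fix step $k$ of a block. Let $\mathbf x$ be the path of the signal's reservoirs so far in that block. Under both policies, $\mathbf x$ has the same law and is independent of the block's open bits. Under the behavior policy, define
$$P_k=\Pr(o=1)\ge p^{1-k/T},\qquad A(\mathbf x)=\mathbb E\big[e^{-\lambda\sum_{t<k}\psi(y_{0,t})}\mid\mathbf x\big].$$
Given $\mathbf x$, the behavior policy makes $\alpha$ and $o$ independent. It gives $\alpha=1$ probability $A(\mathbf x)$ if $\mathbf x$ has not overflowed, and probability zero otherwise.

By the coupling, the conditional probability of $\alpha=1$ under $\pi^\circ$, given $\mathbf x$ and the open bits, is at least as large. It is equal if $\mathbf x$ has overflowed or if $o$ is still 0. The same comparison in the previous block shows that $\pi^\circ$ makes $o=1$ at least as likely.

The likelihood ratio of $(\mathbf x,\alpha,o)$ is therefore at most 1 when $o=0$. It is at most $1/P_k$ when $(\alpha,o)=(0,1)$, and at most $1/(P_kA(\mathbf x))$ when $(\alpha,o)=(1,1)$. Its second moment under the behavior policy is its mean under $\pi^\circ$. By Jensen's inequality and Gaussian concentration, this is at most
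$$\frac{\mathbb E[1/A(\mathbf x)]}{P_k}\le\frac{\exp(k\lambda\bar\psi+k\lambda^2/2)}{p^{1-k/T}}\le\frac2p .$$
Passing from the path to the current reservoirs cannot increase the second moment. The fresh keys and the decoys are independent of these variables and have the same law under both policies. The current action contributes a factor of at most 2.

The policy $\pi^\circ$ enters the corridor with probability $\zeta$, and the behavior policy does so with probability at least $1/2$. So the corridor contributes at most $8\zeta^2/p\le C/2$ to $\|w^\circ\|^2$.

At the gates, $w^\circ\le2$. Using $\gamma^H\ge1/4$ and Lemma 2, we have $\mu(\mathrm{WIN})\ge1/8$ and $\mu(\mathrm{LOSE})\ge3/32$. Thus $w^\circ\le11$ outside the corridor, and this part contributes at most $11\le C/2$. ∎

**Proof of Lemma 4.** Let $\mathcal M_0$ be the MDP with the overflow rule removed. The laws of its behavior trajectories and of the true ones are within total variation $He^{-\Lambda}$.

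List the real variables of a component as
$$(u_0,u_1,\dots,u_{2m})=(\kappa_0,x_1,\kappa_1,\dots,x_m,\kappa_m).$$
At *frontier* $(b,q)$, with $q$ even and $q\le2m-2$, the *exposed* variables are:

- the time, and the identity of a gate or absorbing state;
- the whole signal in the blocks after $b$;
- the signal's $\alpha,u_0,\dots,u_q$ in block $b$;
- a set $\mathcal D$ of decoys that omits infinitely many of each type.

We maintain the invariant that $F$ reads only exposed variables. Initially the frontier is $(n,0)$ and $\mathcal D$ is empty.

*TD calls.* In $\mathcal M_0$, the law of the next exposed variables depends only on the current exposed variables and the action. Indeed, the increment of $x_i$ has a conditional mean that involves only $\kappa_{i-1}$ and $\kappa_i$. The bit $o$ affects only the increment of $x_m$, and later blocks depend on block $b$ only through $\alpha$.

The exact value function in $\mathcal M_0$, for the requested policy and reward, therefore reads only exposed variables. Return this function. Its Bellman error in the true MDP is at most $2H$ times the probability of overflow at the next step. Its mean square Bellman error is thus at most $8H^2e^{-\Lambda}\le\eta$. The frontier does not move.

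*Loss calls.* If $q>m$, first advance the frontier to $(b-1,0)$, which only exposes more. Choose a decoy $z\notin\mathcal D$ of the current type $(b,q)$. Choose a type-preserving injection $\iota$ of the set of decoys into itself that fixes $\mathcal D$ pointwise, and whose image omits $z$ and infinitely many decoys of each type.

Define a map $\Theta$ on states. It fixes the gates, the absorbing states and the time. Decoy $d$ of $\Theta(s)$ is decoy $\iota(d)$ of $s$. The signal of $\Theta(s)$ is the old signal in the blocks after $b$, and is $z$ in the blocks before $b$. In block $b$, it takes $\alpha,u_0,\dots,u_q$ from the signal and $o$ from $z$, and its remaining variables are
$$\tilde u_i=\tanh(t_i)\,u_i+\mathrm{sech}(t_i)\,u_i^z,\qquad t_i=(q+\Lambda-i)_+,\quad i>q .$$
The exposed variables are unchanged, so $F\circ\Theta=F$.

We claim that $\Theta$ almost preserves the law of an entire behavior trajectory of $\mathcal M_0$. Outside block $b$ the new signal follows the correct rules, and both boundaries of block $b$ are consistent with them. The new decoys have the correct joint law and are independent of the new signal's process.

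Inside block $b$, the new step vector $\tilde y$ is obtained from $y$ and $y^z$ by the same linear map as $\tilde u$. Given the earlier steps and the open bits, it is a centered normal vector, independent of the action, with unit variances and tridiagonal covariance. For $i<q$, its entry $(i,i+1)$ is $c_i$. For $i>q$ this entry is
$$c_i\big(\tanh t_i\tanh t_{i+1}+\cosh(t_i-t_{i+1})\,\mathrm{sech}\,t_i\,\mathrm{sech}\,t_{i+1}\big)=c_i .$$
Because $q+\Lambda\le2m-2$, the last entry is governed by the open bit of $z$, as required. The alive bit is driven by $\tilde y_0=y_0$.

The only discrepancy is in entry $(q,q+1)$, and it has size $e=|c_q|(1-\tanh(\Lambda-1))\le e^{-\Lambda}/2$. Since $\Sigma\succeq I/2$, the Kullback–Leibler divergence of the perturbed normal law from the correct one is at most $4$ times the square of this discrepancy. By Pinsker's inequality, the total variation distance is at most $e^{-\Lambda}$ per step, and at most $He^{-\Lambda}$ in all. This proves the claim.

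Now take $f$ within $\eta/2$ of the infimum of the requested loss, and return $f\circ\Theta$. Passing to $\mathcal M_0$, applying the claim and passing back changes the expected loss by at most $3He^{-\Lambda}\le\eta/2$. So the answer is admissible. It reads only the variables exposed at frontier $(b,q+\Lambda)$, with $\mathcal D$ replaced by the image of $\iota$ together with $z$.

Each of the blocks $n,\dots,2$ accommodates at least $m/\Lambda$ loss calls. Until they are used up, no signal variable in block 1 is exposed. ∎

**Proof of Theorem 1(c).** Up to absolute constants,
$$\frac{(n-1)m}{\Lambda}\gtrsim\frac{\sqrt{nH}}{\Lambda^4}\gtrsim\frac{\sqrt{H/p}}{\Lambda^{9/2}}\gtrsim\frac{\min\{\sqrt{CH}/\epsilon,\ H\}}{\Lambda^9}.$$
For small enough $c$, the left side is therefore at least $N_0$. Answer the calls as in Lemma 4. The output policy cannot read the signal during block 1, so by Lemma 2 it wins from the corridor with probability at most $1/4$. The gate without a shortcut has probability $\zeta$, and $nT+1\le H$. By Lemma 3, the instance is $(C,\epsilon)$-covered and the output policy has suboptimality at least
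$$\zeta\gamma^{nT+1}(0.99-0.25)\ge8\epsilon\cdot\tfrac14\cdot0.74>\epsilon .\qquad∎$$
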